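# Asymptotic Rate of the Beale-Powell Restart Algorithm in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Beale-Powell algorithm in a Hilbert space, with Powell's two tests as the only cause of restarts, for strongly convex functions with a bounded Lipschitz Hessian. Suppose that the line search errors tend to zero, but not too quickly, and that no restart hyperplane passes exactly through the minimizer. Then the algorithm attains the asymptotic convergence factor of the linear conjugate gradient method for the Hessian at the solution. If the periodic restart is retained, the condition on the hyperplanes is unnecessary, and the same factor is approached as the period grows and the line search tolerance decreases. An example shows that, without the periodic restart, the globally convergent modification of Dai and Yuan can miss this factor on an open set of starting points.

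**Keywords**: unconstrained optimization, conjugate gradient, restart, inexact line search, rate of convergence.

Conjugate gradient methods for the problem

$$\min f(x),\quad x\in\mathcal H, \tag{0.1}$$

generate iterates $x_{k+1}=x_k+\alpha_kd_k$. Here $\mathcal H$ is a real Hilbert space, of finite or infinite dimension, with inner product $u^Tv$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Beale [1] showed how to restart such a method along an arbitrary direction $d_t$, by using

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t. \tag{0.2}$$

Powell [2] added two tests that decide when to restart, arguing that the frequency of restarts should be set by the objective function. Dai and Yuan [3] showed that the resulting algorithm may fail on a nonconvex function. They obtained global convergence by replacing $\beta_k$ and $\gamma_k$ with their positive parts.

The classical rate results [4, 5, 6] concern a steepest descent restart after every $n=\dim\mathcal H$ iterations, and give $n$-step quadratic convergence. They say nothing about a large problem on which fewer than $n$ iterations are made. Without restarts, convergence is in general only linear [7, 8, 9]; see also [10] for Hilbert spaces. More recent work bounds the worst-case progress of two-term methods [11], or obtains an accelerated rate by switching to Nesterov's method [12]. We know of no result showing that Powell's tests, acting alone, produce a good rate. This paper asks what rate they produce, and whether the modification in [3] keeps it.

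The natural benchmark is the linear conjugate gradient method for the Hessian $A$ at the solution $x^*$. For a compact set $\Sigma\subset(0,\infty)$ let

$$\rho(\Sigma)=\inf\Big\{\max_{\lambda\in\Sigma}|\phi(\lambda)|^{1/m}:\ m\ge1,\ \phi\text{ a polynomial},\ \deg\phi\le m,\ \phi(0)=1\Big\}. \tag{0.3}$$

The worst-case asymptotic factor of the linear method is $\rho(\operatorname{spec}A)$; see [13]. It is at most $(\sqrt{\kappa_A}-1)/(\sqrt{\kappa_A}+1)$, where $\kappa_A$ is the condition number of $A$. It is zero if $A$ is a multiple of the identity plus a compact operator [14].

We prove that the Beale-Powell algorithm attains this factor under the conditions given in the abstract (Theorem 1 and Corollary 1). Steepest descent restarts on a suitably chosen schedule would also attain it. The point is that Powell's tests find such a schedule by themselves. Theorem 2 describes the schedule that they find.

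The mechanism starts from an observation of Powell [2]: between two restarts, the term $\gamma_kd_t$ confines the iterates to a hyperplane. Near the solution, a line search error makes this hyperplane miss $x^*$, so a test must eventually fire. We show that the tests fire late enough for the restarts to cost almost nothing, and early enough for conjugacy not to have decayed. Truncating $\gamma_k$ releases the iterates from the hyperplane, and the tests may then stay silent forever.

The decay of conjugacy is controlled by the recurrence of Paige [15] and Simon [16] for the Lanczos process. The idea that a perturbed recurrence behaves like an exact one with a nearby spectrum is due to Greenbaum [17].

## 1. The algorithm and its restart hyperplanes

We treat the restart period as a parameter $n$ with $2\le n\le\infty$. The usual choice is $n=\dim\mathcal H$, and $n=\infty$ switches the periodic restart off.

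*Algorithm 1.*

*Step* **1** Choose $x_1$, $c_1,c_2\in(0,1)$ and $c_3>1$. Put $d_1=-g_1$, $k=t=1$, and go to Step 5.

*Step* **2** Put $t=k-1$ if $k-t\ge n$, or if the following test is violated:

$$|g_{k-1}^Tg_k|\le c_1\|g_k\|^2. \tag{1.1}$$

*Step* **3** Compute $d_k$ from (0.2), where

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}\ \ (k>t+1),\qquad \gamma_{t+1}=0. \tag{1.2}$$

*Step* **4** Put $t=k-1$ and return to Step 3 if $k>t+1$ and the following test is violated:

$$-c_3\|g_k\|^2\le g_k^Td_k\le-c_2\|g_k\|^2. \tag{1.3}$$

*Step* **5** Find $\alpha_k>0$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$. Unless $g_{k+1}=0$, increase $k$ by one and go to Step 2.

The formula for $\gamma_k$ is that of [1, 2]; in [3] it is printed with $t-1$ in place of $t$. *Algorithm 2* is the modification of [3], which uses $\max\{\beta_k,0\}$ and $\max\{\gamma_k,0\}$ in (0.2).

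We consider only infinite runs. Every run is required to satisfy, for all $k$,

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma_kg_k^Td_k,\qquad g_k^Td_k\le-c_2\|g_k\|^2, \tag{1.4}$$

where $0<\delta<1/2$ and $1/2\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$. These are the strong Wolfe conditions with tolerance $\sigma_k$, together with the sufficient descent condition that [3] also imposes on restart directions.

**Assumption 1.** *The function $f$ is twice continuously differentiable, with minimizer $x^*$ and $A=\nabla^2f(x^*)$. There are constants $0<\mu\le L$ and $M\ge0$ such that, for all $x$,*

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-A\|\le M\|x-x^*\|.$$

The next assumption keeps the line searches from being too exact. Put

$$\chi_k=\frac{|g_{k+1}^Td_k|}{\|g_{k+1}\|\,\|d_k\|},\qquad \xi_k=\min\{1,\chi_k/\sigma_k\}.$$

**Assumption 2.** (i) *The ratio $\|g_k\|^\nu/\sigma_k$ is bounded for some $\nu\in(0,1)$.* (ii) *For some $k_0$ and $D<\infty$, we have $\chi_k>0$ for $k\ge k_0$, and*

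$$\limsup_{K\to\infty}\frac1K\sum_{k=k_0}^K(\log\xi_k)^2\le D.$$

From now on $x^*=0$, $f(x^*)=0$, $\kappa=L/\mu$ and $E_k=\sqrt{2f(x_k)}$. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\mu,L,\delta,c_1,c_2,c_3$. We have

$$y_k=\alpha_kA_kd_k,\qquad A_k=\int_0^1\nabla^2f(x_k+s\alpha_kd_k)\,ds.$$

**Lemma 1.1** *Under Assumption 1, both algorithms satisfy $\|\beta_kd_{k-1}\|\le\kappa\|g_k\|$, $\|\gamma_kd_t\|\le\kappa\|g_k\|$, and*

$$\|d_k\|\asymp\|g_k\|\asymp\|x_k\|\asymp E_k,\qquad\alpha_k\asymp1,\qquad d_k^Ty_k\asymp E_k^2,\qquad E_{k+1}\le qE_k, \tag{1.5}$$

*with a constant $q<1$. If (1.1) holds at iteration $k$, then*

$$\beta_k\ge cE_k^2/E_{k-1}^2,\qquad|\beta_kg_k^Td_{k-1}|\le4\sigma_{k-1}\|g_k\|^2. \tag{1.6}$$

**Proof** The first two bounds follow from $\|y_i\|\|d_i\|\le\kappa\,d_i^Ty_i$. With (1.4) they give $c_2\|g_k\|\le\|d_k\|\le(1+2\kappa)\|g_k\|$. Also by (1.4), the number $d_k^Ty_k=\alpha_kd_k^TA_kd_k$ lies between $\frac12|g_k^Td_k|$ and $\frac32|g_k^Td_k|$. Hence $\alpha_k\asymp1$, and the first condition in (1.4) gives $E_k^2-E_{k+1}^2\ge cE_k^2$.

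Under (1.1), $g_k^Ty_{k-1}/\|g_k\|^2$ lies in $[1-c_1,2]$. Together with $|g_k^Td_{k-1}|\le2\sigma_{k-1}d_{k-1}^Ty_{k-1}$, this gives (1.6). □

By (1.5), Assumption 2(i) allows a constant tolerance, a tolerance that decays like a power of $k$, and $\sigma_k\asymp\|g_k\|^\nu$.

Part (ii) is also attainable. Let $\alpha_k^*$ be the exact step, and let $g_k^*\ne0$ be the gradient that it would produce. Take

$$\alpha_k=\alpha_k^*-r_k\sigma_k\|g_k^*\|/\|d_k\|,\qquad0<r_k\le\bar r,$$

with a small constant $\bar r$. Then $\chi_k\asymp r_k\sigma_k$. Conditions (1.4) hold if $\delta\le\mu/(2L)$; for the third one, note that $|\beta_{k+1}g_{k+1}^Td_k|\le\kappa\chi_k\|g_{k+1}\|^2$. So (ii) holds if $r_k$ is constant, and almost surely if the $r_k$ are independent and uniformly distributed.

The values $1=t_1<t_2<\cdots$ taken by $t$ are the *restart indices*. If $t$ is one of them, $t'$ denotes the next, with $t'=\infty$ if there is none. The iterations $t<k\le t'$ form a *cycle*, and (1.1) holds for $t+2\le k\le t'$. Put

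$$h_t=|y_t^Tx_{t+1}|/\|y_t\|,\qquad\epsilon_t=\sigma_t+ME_t.$$

Thus $h_t$ is the distance from $x^*$ to the *restart hyperplane* $x_{t+1}+y_t^\perp$. A run is *regular* if $h_t>0$ for every restart index $t$.

**Lemma 1.2** *Under Assumption 1, every cycle of Algorithm 1 satisfies*

$$y_t^Td_k=0\quad(t<k\le t'),\qquad h_t=|y_t^Tx_k|/\|y_t\|\le\|x_k\|\quad(t<k\le t'+1), \tag{1.7}$$

$$L^{-1}(\chi_t-CM\|g_t\|)\|g_{t+1}\|\le h_t\le C\epsilon_tE_t. \tag{1.8}$$

*If $h_t>0$, the cycle is finite and*

$$t'-t\le C\big(1+\max\{0,\log(E_{t+1}/h_t)\}\big). \tag{1.9}$$

**Proof** By (1.2), $y_t^Td_{t+1}=0$, and $y_t^Td_k=\beta_ky_t^Td_{k-1}$ for $t+2\le k\le t'$. This gives (1.7).

With $u=d_t/\|d_t\|$ we have $h_t=|u^TA_tx_{t+1}|/\|A_tu\|$ and $A_tx_{t+1}=g_{t+1}+O(ME_tE_{t+1})$. Since $|u^Tg_{t+1}|=\chi_t\|g_{t+1}\|\le\sigma_t\|g_t\|$, (1.8) follows.

Finally, $h_t\le Cq^{k-t-1}E_{t+1}$ for $t<k\le t'+1$, which gives (1.9). □

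By (1.8), a run of Algorithm 1 is regular if $\chi_k>CM\|g_k\|$ for all $k$. This is the case if $f$ is quadratic and no line search is exact. It is also the case if $\chi_k\ge\chi\|g_k\|^\nu$ for fixed $\chi>0$ and $\nu<1$, and $x_1$ lies in a ball about $x^*$ whose radius does not depend on the dimension.

## 2. Two examples of linear convergence

Let $e_1,\ldots,e_4\in\mathcal H$ be orthonormal and let $A=2I-e_1e_1^T$. The linear conjugate gradient method needs at most two steps for this operator, and $\rho(\operatorname{spec}A)=0$.

**Proposition 2.1** *Let $n=\infty$. In each of the two cases below there are a $C^\infty$ function $f$, satisfying Assumption 1 with this $A$, and a number $\bar\sigma>0$ with the following property. If $\sum_k\sigma_k\le\bar\sigma$, the runs described have no restart index other than $1$, and*

$$\|g_{k+1}\|\ge\|g_k\|/120\quad\text{for all }k\ge4. \tag{2.1}$$

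(a) *All runs of Algorithm 2 from a nonempty open set of starting points. These runs are regular.*

(b) *All runs of Algorithm 1 from a certain starting point in which the first line search is exact. These runs are not regular.*

**Proof** *The function.* Put

$$\bar g_3=5(e_1+e_3),\quad\bar g_4=e_1-e_3,\quad\bar d_2=-10e_2,\quad\bar d_3=-5(e_1+e_2+e_3),\quad\bar d_1=-\bar g_1,$$

where

$$\text{(a)}\ \ \bar g_1=Te_1,\ \ \bar g_2=10e_2\ \ (T>20);\qquad\text{(b)}\ \ \bar g_1=10e_2+20e_4,\ \ \bar g_2=10e_2-5e_4.$$

With $(R_1,R_2,R_3)=(20,8,2)$ we have, for $j=1,2,3$,

$$\bar g_{j+1}^T\bar d_j=0,\qquad\|\bar g_{j+1}\|<R_j<-\bar g_j^T\bar d_j/\|\bar d_j\|.$$

We realize these gradients through the convex conjugate of $f$, a device also used in [18]. Let $F_4(g)=\frac12g^TA^{-1}g$ and $\bar x_4=A^{-1}\bar g_4$. For $j=3,2,1$ in turn, put

$$\bar x_j=\bar x_{j+1}-s_j\bar d_j,\qquad w_j=\bar x_j-\nabla F_{j+1}(\bar g_j),$$

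with $s_j>0$ so large that $w_j^T\bar g_j>R_j\|w_j\|$. Choose a smooth convex function $\psi_j$ that vanishes on $(-\infty,R_j\|w_j\|]$, has $\psi_j'(w_j^T\bar g_j)=1$, and has $\psi_j''$ of compact support. Set $F_j(g)=F_{j+1}(g)+\psi_j(w_j^Tg)$. Then $\nabla F_j(\bar g_j)=\bar x_j$, and $F_j=F_{j+1}$ for $\|g\|\le R_j$.

Let $f$ be the conjugate of $F_1$. The Hessian of $F_1$ is bounded, uniformly positive and Lipschitz, and $\nabla f=(\nabla F_1)^{-1}$. Hence $f$ satisfies Assumption 1 and $\nabla f(\bar x_j)=\bar g_j$. Moreover $f(x)=\frac12x^TAx$ on the level set $\{f\le1\}$, and $f(\bar x_4)=3/4$.

*The first iterations.* Start at $\bar x_1$ and use exact line searches, so that $x_2=\bar x_2$. In case (b), direct calculation gives $d_2=\frac54\bar d_2$, $x_3=\bar x_3$, $d_3=\bar d_3$, and

$$x_4=e_1-\tfrac12e_3,\qquad d_4=-g_4+\tfrac1{25}d_3=\tfrac15(-6e_1-e_2+4e_3),\qquad g_4^Td_3=d_4^TAd_3=0. \tag{2.2}$$

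Both tests are passed strictly. Here $y_1=-25e_4$ and $h_1=0$. If only the first line search is exact and the others are accurate enough, the iterates $x_2,x_3,\ldots$ stay in $e_4^\perp$ as long as there is no restart. So do $g_3,g_4,\ldots$, because $w_3\perp e_4$. Hence $\gamma_k=0$.

In case (a), $d_2=\bar d_2-(100/T)e_1$, and $f$ does not depend on $T$ near $\bar x_2,\bar x_3,\bar x_4$. As $T\to\infty$ we have $y_1/\|y_1\|\to-e_1$. Since $e_1^T\bar g_3$ and $e_1^T\bar g_4$ are positive, $\gamma_3$ and $\gamma_4$ are truncated to zero for large $T$. Both tests are passed, and (2.2) holds in the limit. Also $e_1^T\bar x_2=1+5s_3>0$, so $h_1>0$. Fix a large $T$, with $\|y_1/\|y_1\|+e_1\|<1/300$. All the strict inequalities persist for $x_1$ near $\bar x_1$ and small $\bar\sigma$.

In both cases, therefore, we may suppose that the state at $k=4$ is as close to (2.2) as we wish.

*The later iterations.* For $k\ge4$ the iterates lie where $f$ is quadratic. Write $\operatorname{vol}$ for the three-dimensional volume spanned by three vectors, and put

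$$p_k=d_k+g_k,\qquad\tau_k=\sigma_k+\frac{|g_k^Tp_k|+|d_k^TAp_k|}{\|g_k\|^2},\qquad\Lambda_k=\frac{\operatorname{vol}(e_1,x_k,d_k)}{\|g_k\|^2}.$$

Then $\tau_4$ is small and $\Lambda_4$ is close to $1/20$. Suppose that no restart has occurred up to iteration $k$, that $p_k=\beta_kd_{k-1}$, and that $\tau_k$ is small, $\Lambda_k\ge1/40$ and $e_1^Tg_k>0$. The constants implied in this part of the proof are absolute.

Since $\|d_k\|\le3\|g_k\|$,

$$\Lambda_k\|g_k\|^2=\operatorname{vol}(e_1,x_{k+1},d_k)\le3\|g_{k+1}\|\|g_k\|,$$

which gives (2.1) for this $k$. Hence

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+g_k^Tp_k+\alpha_kd_k^TAp_k=O(\tau_k\|g_{k+1}\|^2).$$

So (1.1) holds at $k+1$, and $\beta_{k+1}=(1+O(\tau_k))\|g_{k+1}\|^2/\|g_k\|^2>0$.

As $2A^{-1}=I+e_1e_1^T$ and $A^{-1}g_k=x_{k+1}-\alpha_kd_k$, we also get

$$(e_1^Tg_k)(e_1^Tg_{k+1})=2g_{k+1}^Tx_{k+1}-2\alpha_kg_{k+1}^Td_k-g_{k+1}^Tg_k\ge\tfrac12\|g_{k+1}\|^2.$$

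Thus $e_1^Tg_{k+1}\ge\|g_{k+1}\|/240$. In case (a) this makes $\gamma_{k+1}$ negative, so it is truncated. In case (b) it is zero.

Consequently $p_{k+1}=\beta_{k+1}d_k$ and $d_{k+1}^TAp_{k+1}=0$. By (1.6), test (1.3) is passed and $\tau_{k+1}\le5\sigma_k$. Finally, $g_{k+1}$ lies in the span of $e_1$ and $x_{k+1}$, so

$$\Lambda_{k+1}=\beta_{k+1}\Lambda_k\|g_k\|^2/\|g_{k+1}\|^2=(1+O(\tau_k))\Lambda_k.$$

Since $\sum_k\tau_k\le\tau_4+5\bar\sigma$ is small, $\Lambda_{k+1}\ge1/40$. This completes the induction. □

Tolerances such as $\sigma_k=\bar\sigma/(2k^2)$ are compatible with Assumption 2. So part (a) shows that Theorem 1 below is false for Algorithm 2, and part (b) shows that regularity cannot be omitted from it.

## 3. Convergence rate of Algorithm 1

Assumption 1 holds throughout this section. Fix a cycle of Algorithm 1, and write

$$\epsilon=\epsilon_t,\qquad h=h_t,\qquad u=d_t/\|d_t\|,\qquad\eta_k=\epsilon+h/E_k.$$

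Note that $\eta_k$ is nondecreasing and $\eta_kE_k$ is nonincreasing. For $k\ge t$ we have

$$\|A_k-A\|=O(\epsilon),\qquad g_k=Ax_k+O(\epsilon E_k),\qquad x_k^TAx_k=(1+O(\epsilon))E_k^2. \tag{3.1}$$

We compare the cycle with a Lanczos process for the operator

$$B=A-Auu^TA/(u^TAu).$$

Since $z^TBz=\min_s(z+su)^TA(z+su)$, we have $0\preceq B\preceq A$, $Bu=0$, and $\operatorname{spec}B\subset\{0\}\cup[\mu,L]$. For every $z$,

$$\|(A-B)z\|=O(|u^TAz|),\qquad|u^TAz|=O\big(|y_t^Tz|/\|y_t\|+\epsilon\|z\|\big).$$

Therefore (1.7) and (3.1) give

$$Bd_k=y_k/\alpha_k+O(\epsilon E_k)\qquad(t<k\le t'), \tag{3.2}$$

$$g_k=Bx_k+O(\eta_kE_k),\qquad u^Tg_k=O(\eta_kE_k)\qquad(t<k\le t'+1). \tag{3.3}$$

Put $p_{t+1}=0$, and $p_k=\beta_kd_{k-1}$ for $k\ge t+2$. By Lemma 1.1,

$$d_k=-g_k+p_k+s_ku,\qquad\|p_k\|+|s_k|=O(E_k). \tag{3.4}$$

**Lemma 3.1** *For $t<k\le t'$,*

$$g_k^Td_k=-\|g_k\|^2+O(\eta_kE_k^2),\qquad g_{k+1}^Tg_k=O(\eta_kE_k^2). \tag{3.5}$$

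*If the cycle is ended by a violation of (1.1) or (1.3), then*

$$E_{t'+1}^2\le C\epsilon E_tE_{t'}. \tag{3.6}$$

**Proof** By (1.6), $g_k^Tp_k=O(\epsilon E_k^2)$. With (3.3) and (3.4), this gives the first relation in (3.5). Next,

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+g_k^Tp_k+s_ku^Tg_{k+1}+\alpha_kd_k^TA_kp_k.$$

The first three terms on the right are $O(\eta_kE_k^2)$, and the last vanishes if $k=t+1$. If $k\ge t+2$, the definition of $\beta_k$ gives

$$d_k^TA_{k-1}p_k=s_ku^TA_{k-1}p_k.$$

Replace $A_{k-1}$ by $A_k$ on the left and by $A_t$ on the right, at a cost $O(\epsilon E_k^2)$. Since $u^TA_tp_k=0$ by (1.7), the last term is $O(\epsilon E_k^2)$. This proves (3.5).

Now let $k=t'+1$. If (1.1) is violated, then $E_k^2\le C\eta_{t'}E_{t'}^2$ by (3.5). If (1.1) holds but (1.3) is violated, the proof of the first relation in (3.5) applies to the rejected direction. Hence $\eta_k\ge c$, and

$$E_k^2\le C\eta_kE_k^2\le C\eta_{t'}E_{t'}^2.$$

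In both cases (3.6) follows, because $\eta_{t'}E_{t'}=\epsilon E_{t'}+h\le C\epsilon E_t$ by (1.8). □

Fix a compact set $\Sigma$ with $\operatorname{spec}A\subset\Sigma\subset[\mu,L]$. Constants may now also depend on $\Sigma$ and on the number $\theta$ below, but not on $A$ or $u$.

**Lemma 3.2** *Let $\rho(\Sigma)<\theta<1$. There is an integer $N\ge1$ such that, for every $B$ as above, some polynomial $P$ with coefficients $O(1)$ satisfies*

$$\deg P\le N,\qquad P(0)=1,\qquad|P|\le\theta^N/2\ \text{ on }\operatorname{spec}B\setminus\{0\}.$$

**Proof** Choose $\theta_1<\theta$ and a polynomial $\phi$ of degree at most $m$ with $\phi(0)=1$ and $|\phi|<\theta_1^m$ on $\Sigma$. The set $\{\lambda\in[\mu,L]:|\phi(\lambda)|\ge\theta_1^m\}$ is a union of finitely many closed intervals, say $s$ of them, and is disjoint from $\Sigma$.

Each of these intervals contains at most one point of $\operatorname{spec}B$. Otherwise, enlarge it to an open interval $(a-r,a+r)$ disjoint from $\Sigma$. The corresponding spectral subspace of $B$ has dimension at least two, so it contains a unit vector $z$ with $u^TAz=0$. Then

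$$r\le\|(A-aI)z\|=\|(B-aI)z\|<r,$$

a contradiction.

Let $\lambda_i$ be the at most $s$ points so obtained, and put $P(\lambda)=\phi(\lambda)^j\prod_i(1-\lambda/\lambda_i)$. Then $|P|\le\kappa^s\theta_1^{jm}$ on $\operatorname{spec}B\setminus\{0\}$. Take $j$ large and $N=jm+s$. □

The next lemma is the central estimate. A step-by-step comparison with the linear method would lose a factor exponential in the age $j-t$ of the cycle. Here the loss is polynomial.

**Lemma 3.3** *Let $\theta$ and $N$ be as in Lemma 3.2. There is a constant $\zeta_0\in(0,1)$ such that, if*

$$t<k,\qquad j=k+N\le t',\qquad(j-t)^{4N}\eta_j\le\zeta_0,$$

*then $E_j\le\theta^NE_k$.*

**Proof** Put $l=j-t$, $\zeta=\sqrt{\eta_j}$ and $\omega=l^{2N}\zeta\le\sqrt{\zeta_0}$. Let $v_i=g_i/\|g_i\|$ and $b_t=0$, and for $t<i<j$ let

$$b_i=\frac{\|g_{i+1}\|}{\alpha_i\|g_i\|}=O(1).$$

Multiplying the bounds on $|g_i^Tg_{i+1}|$ given by (1.1) and by (3.5), we obtain

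$$v_i^Tv_{i+1}=O(\zeta)\qquad(t<i<j). \tag{3.7}$$

We claim that there are numbers $a_i=O(1)$ such that

$$Bv_i=-b_{i-1}v_{i-1}+a_iv_i-b_iv_{i+1}+O(\zeta)\qquad(t<i<j). \tag{3.8}$$

By (3.4), $Bg_i=-Bd_i+Bp_i$. For $i=t+1$ the claim follows from (3.2), with $a_i=1/\alpha_i$.

For $i\ge t+2$, use (3.2) for both $d_i$ and $d_{i-1}$, noting that $|\beta_i|E_{i-1}=O(E_i)$. This gives (3.8) with $a_i=1/\alpha_i+\beta_i/\alpha_{i-1}$, except that $b_{i-1}$ is replaced by

$$\frac{\beta_i\|g_{i-1}\|}{\alpha_{i-1}\|g_i\|}=\frac1{\alpha_{i-1}}\Big(\frac{\|g_i\|}{\|g_{i-1}\|}-v_{i-1}^Tv_i\Big)\frac{\|g_{i-1}\|^2}{d_{i-1}^Ty_{i-1}}.$$

The last fraction is $1+O(\eta_j)$ by (1.4), (1.5) and (3.5). By (3.7), the whole expression is $b_{i-1}+O(\zeta)$. This proves (3.8).

Define

$$W_{i,m}=b_i\cdots b_{m-1}\,v_i^Tv_m\qquad(t\le i\le m\le j),$$

so that $W_{i,i}=1$, and $W_{t,m}=0$ for $m>t$. Let $t<i<m<j$ and $m-i<2N$. Substitute (3.8) into $v_i^TBv_m=v_m^TBv_i$ and multiply by $b_i\cdots b_{m-1}$. We get

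$$W_{i,m+1}-W_{i-1,m}=(a_m-a_i)W_{i,m}+b_i^2W_{i+1,m}-b_{m-1}^2W_{i,m-1}+O(\zeta). \tag{3.9}$$

When $m=i+1$, the two terms containing squares cancel.

Put $\Omega_0=0$ and $\Omega_r=\max_i|W_{i,i+r}|$ for $r\ge1$, an empty maximum being zero. Then $\Omega_1=O(\zeta)$ by (3.7). Summing (3.9) over $i$, with $m-i=r$ fixed and starting from $i=t+1$, gives

$$\Omega_{r+1}\le Cl(\Omega_r+\Omega_{r-1}+\zeta).$$

Hence

$$W_{i,m}=O(\omega)\qquad(0<m-i\le2N). \tag{3.10}$$

Next put $U_i^r=b_i\cdots b_{j-1}\,v_j^TB^rv_i$, so that $U_t^r=0$ and $U_i^0=W_{i,j}$. For $t<i<j$, $j-i\le2N$ and $r<N$, (3.8) gives

$$U_i^{r+1}=-U_{i-1}^r+a_iU_i^r-b_i^2U_{i+1}^r+O(\zeta).$$

By (3.10) and induction on $r$,

$$U_i^r=O(\omega)\qquad(r<j-i\le2N-r). \tag{3.11}$$

Suppose now that $E_j>\theta^NE_k$. Then $E_i\asymp E_k$ for $k\le i\le j$. Hence $b_i\ge c$ for $k\le i<j$, and by (1.6), $\beta_i\ge c$ for $k<i\le j$. Relations (3.10) and (3.11) therefore give

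$$g_j^Tg_i=O(\omega E_k^2)\quad(k\le i<j),\qquad g_j^TB^rg_k=O(\omega E_k^2)\quad(0\le r<N). \tag{3.12}$$

We also have $g_j^Td_{j-1}=O(\epsilon E_k^2)$ and

$$\beta_i\,g_j^Td_{i-1}=g_j^Td_i+g_j^Tg_i-s_iu^Tg_j\qquad(k<i<j).$$

Backward induction, using (3.3) and (3.12), shows that $g_j^Td_i=O(\omega E_k^2)$ for $k\le i<j$. Thus

$$g_j^T(x_j-x_k)=O(\omega E_k^2).$$

Write the polynomial of Lemma 3.2 as $P(\lambda)=1+\lambda Q(\lambda)$. By (3.3), $P(B)x_k-x_k=Q(B)g_k+O(\eta_jE_k)$. So by (3.12),

$$g_j^Tx_j=g_j^TP(B)x_k+O(\omega E_k^2).$$

Using (3.1), (3.3) and $0\preceq B\preceq A$, we conclude that

$$E_j^2=x_j^TBP(B)x_k+O(\omega E_k^2)\le\tfrac12\theta^NE_jE_k+O(\omega E_k^2).$$

Since $E_j>\theta^NE_k$, this implies $\theta^{2N}\le C\omega$. That is false if $\zeta_0$ is small enough. □

**Lemma 3.4** *Let $\rho(\Sigma)<\theta<1$. There are constants $N\ge1$, $\zeta_0>0$ and $C_1\ge1$ such that*

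$$E_k\le C_1\theta^{k-t-1}E_{t+1}$$

*whenever $t<k\le t'+1$ and $(k-t)^{4N}\epsilon\le\zeta_0/2$.*

**Proof** Take $N$ and $\zeta_0$ from Lemma 3.3 for some $\theta_1\in(\rho(\Sigma),\theta)$, and put $l=k-t$. By (1.5) and (1.7), $h/E_j\le Cq^{k-j}$ for $t<j\le k$. So there is an integer $s$ with $1\le s=O(1+\log l)$ such that $(j-t)^{4N}\eta_j\le\zeta_0$ for $t<j\le k-s$.

Apply Lemma 3.3 to successive blocks of $N$ steps, starting at $t+1$, and use the monotonicity of $E_j$ for the remaining steps. This gives

$$E_k\le\theta_1^{\,l-1-s-N}E_{t+1}\le Cl^C\theta_1^{\,l-1}E_{t+1}.$$

The power of $l$ is absorbed on replacing $\theta_1$ by $\theta$. □

We can now prove the main result.

**Theorem 1** *Suppose that Assumption 1 holds, that $\operatorname{spec}A\subset\Sigma\subset[\mu,L]$ with $\Sigma$ compact, and that $\rho(\Sigma)<\theta<1$. Consider a run of Algorithm 1 that satisfies (1.4) and Assumption 2. If $n=\infty$, suppose also that the run is regular. There are $\sigma^*>0$ and $n^*<\infty$, depending only on $\theta,\Sigma,\mu,L,\delta,c_1,c_2,c_3$ and $D$, such that if $\lim_k\sigma_k<\sigma^*$ and $n^*\le n\le\infty$, then*

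$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\theta. \tag{3.13}$$

**Proof** Choose $\theta_1\in(\rho(\Sigma),\theta)$ and $\tau\in(0,1/2)$ with

$$\theta_1^{(1-2\tau)/(1+\tau)}\le\theta.$$

Let $N,\zeta_0,C_1$ be given by Lemma 3.4 for $\theta_1$. Every cycle is finite, either because $n<\infty$ or by Lemma 1.2.

Assumption 2(ii) implies that $\log\xi_k/\sqrt k$ is bounded. Since $E_k$ decays geometrically, Assumption 2(i) then gives $E_k/(\sigma_k\xi_k)\to0$. By (1.8) and (1.9), all sufficiently large restart indices satisfy $\sigma_t<\sigma^*$ and

$$\epsilon_t\le2\sigma_t,\qquad h_t\ge c\,\sigma_t\xi_tE_{t+1},\qquad t'-t\le C_2\big(1+|\log\sigma_t|+|\log\xi_t|\big). \tag{3.14}$$

We discard the finitely many earlier cycles.

Call a cycle *long* if $(t'-t+1)^{4N}\epsilon_t>\zeta_0/2$, and put $T=2C_2(D+1)/\tau$. A long cycle satisfies $t'-t+1>(\zeta_0/(4\sigma_t))^{1/(4N)}$. If $\sigma^*$ is small enough, its length therefore exceeds both $2C_2(1+|\log\sigma_t|)$ and $2C_2T$. By (3.14), we then have $|\log\xi_t|>T$ and

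$$t'-t\le2C_2|\log\xi_t|\le2C_2(\log\xi_t)^2/T.$$

By Assumption 2(ii), the long cycles with $t<k$ have total length at most $\tau k$ when $k$ is large.

Let $J$ count the cycles with $t'+1\le k$ that were ended by one of the tests. At most $k/(n-1)$ further cycles were ended by the periodic restart. Apply Lemma 3.4 to the cycles that are not long, and monotonicity to the long ones. For large $k$ this gives

$$E_k\le C'\,C_1^{\,J+k/(n-1)}\,\theta_1^{(1-\tau)k}, \tag{3.15}$$

where $C'$ may depend on the run but not on $k$.

By (3.6), each of the $J$ cycles satisfies $E_{t'+1}\le C\sqrt{\sigma^*}E_t$. Any step from $x_i$ to $x_{i+1}$ belongs to at most two of the index intervals $[t,t'+1]$. Hence

$$(E_k/E_1)^2\le(C\sqrt{\sigma^*})^J.$$

Decrease $\sigma^*$ so that $C\sqrt{\sigma^*}\le C_1^{-2/\tau}$. Then $C_1^J\le(E_1/E_k)^\tau$. Choose $n^*$ so that $C_1^{1/(n^*-1)}\le\theta_1^{-\tau}$. Now (3.15) gives

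$$E_k^{1+\tau}\le C'E_1^\tau\,\theta_1^{(1-2\tau)k},$$

and (3.13) follows. □

**Corollary 1** *Let $n=\infty$ and $\sigma_k\to0$. Under Assumptions 1 and 2, every regular run of Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\operatorname{spec}A). \tag{3.16}$$

*The convergence is R-superlinear if $\dim\mathcal H<\infty$, or if $A$ is a multiple of the identity plus a compact operator. If $\dim\mathcal H=\infty$, the right side of (3.16) is at most $(\sqrt{\kappa_e}-1)/(\sqrt{\kappa_e}+1)$, where $\kappa_e$ is the ratio of the largest to the smallest point of the essential spectrum of $A$.*

**Proof** Take $\Sigma=\operatorname{spec}A$ in Theorem 1 and let $\theta$ decrease to $\rho(\Sigma)$. A finite set has $\rho=0$. An open interval containing the essential spectrum omits only finitely many points of $\Sigma$. Multiplying Chebyshev polynomials for that interval by fixed linear factors vanishing at these points gives the stated bound. For a multiple of the identity plus a compact operator, $\kappa_e=1$. □

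The thresholds $\sigma^*$ and $n^*$ do not depend on $\dim\mathcal H$ or on $M$, but we do not claim that they are of practical size. We also leave open whether every regular run with exact line searches satisfies (3.16).

## 4. Sharpness and the frequency of restarts

The bound (3.16) cannot be improved for any Hessian. This is essentially the classical optimality of $\rho$ (see [13]). We include a proof because we need a single starting point that works for all $k$.

**Proposition 4.1** *Let $f(x)=\frac12x^TAx$ and $\rho=\rho(\operatorname{spec}A)$. There is a starting point from which every method with $x_{k+1}-x_1\in\operatorname{span}\{g_1,\ldots,g_k\}$ satisfies $\liminf_k\|x_k\|^{1/k}\ge\rho$.*

**Proof** We may suppose that $\rho>0$, so that $\Sigma=\operatorname{spec}A$ is infinite. For each $k\ge1$ choose $k+1$ points of $\Sigma$ that maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by $1$ on $\Sigma$. By continuity, the points have disjoint neighbourhoods $V_{k,0},\ldots,V_{k,k}$ such that the basis polynomials are bounded by $2$ on $\Sigma$ for any choice of one node in each.

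By interpolation and (0.3), every polynomial $\phi$ with $\deg\phi\le k$ and $\phi(0)=1$ then satisfies $|\phi|\ge\rho^k/(2k+2)$ throughout some $V_{k,i}$.

Let $z_{k,i}$ be a unit vector in the spectral subspace of $A$ for $V_{k,i}$, and put

$$x_1=\sum_{k,i}(k+1)^{-3}r_{k,i}z_{k,i},$$

with independent $r_{k,i}$ uniformly distributed on $[-1,1]$. The event $|z_{k,i}^Tx_1|\le(k+1)^{-6}$ has probability at most $(k+1)^{-3}$. By the Borel-Cantelli lemma, almost surely only finitely many of these events occur. Fix such an $x_1$.

Since $x_{k+1}=\phi(A)x_1$ for some $\phi$ as above, we get $\|x_{k+1}\|\ge\frac12\rho^k(k+1)^{-7}$ for all large $k$. □

Finally we describe when the tests fire.

**Theorem 2** *Consider a regular run of Algorithm 1 with $n=\infty$, under Assumptions 1 and 2. Suppose that $\sigma_k/\|g_k\|^\nu$ lies between two positive constants, where $0<\nu<1$.*

(a) *As $\varepsilon\to0$, the number of restart indices $t$ with $\|g_t\|\ge\varepsilon$ lies between two positive multiples of $\log\log(1/\varepsilon)$.*

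(b) *If $\|g_k\|^{1/k}$ has a positive limit, then*

$$\lim_{j\to\infty}t_{j+1}/t_j=1+\nu.$$

**Proof** Constants here may depend on the run. Put $H_k=-\log E_k$, which increases at least linearly in $k$. By (1.7), (3.14) and (3.6), large restart indices satisfy

$$H_{t'+1}\le H_{t+1}+\nu H_t+O(\sqrt t),\qquad2H_{t'+1}\ge(1+\nu)H_t+H_{t'}-O(1). \tag{4.1}$$

For large $j$, these inequalities give

$$H_{t_{j+1}+1}\le2H_{t_j+1},\qquad H_{t_{j+2}}\ge H_{t_{j+1}+1}\ge(1+\nu/3)H_{t_j}.$$

Hence $\log H_{t_j}\asymp j$ for large $j$, which proves (a).

In case (b), $H_k/k$ has a finite positive limit. The first inequality in (4.1) gives $t'\le(1+\nu+o(1))t$, and the second gives $t'\ge(1+\nu-o(1))t$. □

By Corollary 1, the hypothesis of (b) holds for the problem of Proposition 4.1 whenever $\rho>0$. In case (b) the restart indices grow geometrically, and their limiting ratio is determined by the accuracy of the line search. It does not depend on the spectrum or on the parameters $c_1,c_2,c_3$ of the tests.
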